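\documentclass[sigconf,nonacm]{acmart}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Bulow--Klemperer Theorem for Symmetric CPA Constrained Auctions, With or Without Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Identical buyers who maximize their number of actions under a Cost Per Action (CPA) constraint leave the whole surplus to the seller, provided they play the symmetric equilibrium. They need not do so: aggressive equilibria exist, and bidding algorithms are not guaranteed to converge.

We prove that the damage is at most one bidder. Take $n$ exchangeable bidders with a common CPA target and a common budget, who use bid multipliers and do not bid below their target while they have budget left. At every equilibrium, the VCG auction earns at least what a fully informed seller could extract from $n-1$ of them. Values may be correlated, and the ad slots may form any polymatroid. The price of anarchy of these markets is exactly $n/(n-1)$.

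Without budgets, the guarantee also holds on average over time, up to a vanishing error, when the bidders feed their realized CPA margins to a common, slowly varying controller with a sufficient range. Convergence is not needed.

Finally, for one slot and i.i.d.\ positive values, every mixed Nash equilibrium of the first price auction earns at least $2n/(2n+1)$ of the first-best revenue. Hence first and second price are not revenue equivalent at their worst equilibria.
\end{abstract}
\maketitle

\section{Introduction}

What does a seller lose when one of several identical advertisers decides to outbid the others? Take a second price auction with two bidders whose values are uniform on $[2,3]$. Each wants as much value as possible, at an average price of at most one per unit. In the symmetric equilibrium the seller earns the whole surplus, $8/3$. In another equilibrium, one bidder bids six times his value, the other bids truthfully, and the seller earns $5/2$. This is exactly the surplus of a market with one bidder fewer. We show that in a symmetric market no equilibrium of this kind does worse.

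The example is adapted from Heymann \cite{heymann}, who studies CPA constrained bidders with i.i.d.\ values. He computes the symmetric equilibrium and shows that, at this equilibrium, first and second price are revenue equivalent and reserve prices are useless. He also observes that other equilibria exist. His paper closes by asking whether aggressive bidding harms the market, and what happens with other constraints and auction rules, with correlated values, and over time.

Later work on autobidding has mostly studied arbitrary asymmetric markets, where the answer is a factor of two. Equilibria of truthful auctions may lose half of the optimal welfare, and no more \cite{abm}. The same factor appears in first price auctions and, as the number of bidders grows, in randomized anonymous auctions \cite{lmp}. A seller can do better by using information on values or their distributions \cite{deng,landscape}, or by forcing linear bids in a first price auction \cite{deng}. Out of equilibrium, multipliers can cycle \cite{complex} or be chaotic \cite{chaos}, and suitable algorithms still secure one half \cite{lucier}. The loss of one half already occurs with two symmetric bidders \cite{chaos}.

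Our main result is of a different type, modeled on the theorem of Bulow and Klemperer \cite{bk}. For profit maximizers with i.i.d.\ regular values, that theorem says that a second price auction with one extra bidder beats the optimal auction. Its extensions to several units or items recruit more bidders \cite{drs,eden}. For CPA constrained bidders we find that one extra bidder suffices for any number of slots, without independence or regularity, and against a seller who observes all the values.

We make three contributions. First, we prove this statement for all equilibria in bid multipliers of exchangeable markets with a common target and budget, and we show that it is tight. The guarantee survives the arrival of other buyers with arbitrary bids, as long as they treat the symmetric bidders alike. Second, for one slot and i.i.d.\ values, we allow arbitrary mixed strategies, and we find that first price has a strictly better worst case than second price. Third, without budgets, we replace the equilibrium assumption by a common controller driven by realized actions.

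\section{Modeling Assumptions and Notations}

A random \emph{query} brings a finite set of ads. Each ad $e$ has an owner $o(e)$ and a value $v_e\ge0$, its expected number of actions per unit of exposure. The seller chooses exposures $x_e\ge0$ with $\sum_{e\in S}x_e\le r(S)$ for every set $S$ of ads. The function $r$ is part of the query. It is nondecreasing and submodular with $r(\emptyset)=0$, so the feasible exposures form a polymatroid. We assume $\E\sum_e v_e\,r(\{e\})<\infty$.

For example, $r(S)=\min(|S|,1)$ describes one slot, and $r(S)=c_1+\dots+c_{|S|}$ describes positions with weights $c_1\ge c_2\ge\dots\ge0$. A bidder may own several ads. When we say ``one slot'', each bidder owns one.

There are $n\ge2$ \emph{regular} bidders, named $1,\dots,n$. Bidder $i$ chooses a multiplier $\alpha_i\ge0$ and bids $\alpha_iv_e$ for his ads. There may also be finitely many \emph{outsiders}. We record an outsider's bids in the query as if they were values, and give him the multiplier $1$. The market is \emph{exchangeable}: the law of the query, outsiders' bids included, is unchanged when the names of the regular bidders are permuted.

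The seller runs the VCG auction, which for one slot is the second price auction. For any nonnegative vector $\alpha$ indexed by all bidders, set
\[
\Phi(\alpha)=\E\max_x\sum_e\alpha_{o(e)}v_ex_e .
\]
Let $\alpha^{j\to s}$ be $\alpha$ with its $j$th coordinate replaced by $s$. Denote by $V_j$ and $P_j$ the expected value and payment of bidder $j$, and let $U_j=\alpha_jV_j-P_j$. Whatever the tie-breaking rule, VCG payments give
\begin{equation}\label{eq:vcg}
U_j=\Phi(\alpha)-\Phi(\alpha^{j\to0}),\quad
\Rev=\Phi(\alpha)-\sum_jU_j .
\end{equation}
Here $\Rev$ is the expected revenue from all bidders, outsiders included.

A regular bidder maximizes $V_i$ subject to
\begin{equation}\label{eq:constraint}
P_i\le\min(TV_i,B),
\end{equation}
where $T>0$ is the CPA target and $B\in(0,\infty]$ the budget. Let $M_k$ be the largest expected total value that $k$ regular bidders can get when they are alone, and assume $M_n>0$. The \emph{first-best revenue} from $k$ bidders is
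\[
\OPT_k=\min(TM_k,kB).
\]
No mechanism that respects \eqref{eq:constraint} collects more from them, and a seller who observes the values can collect this amount. We also write
\[
m=\frac{M_{n-1}}{n-1},\qquad
\gamma=\frac{nM_{n-1}-(n-1)M_n}{M_n}.
\]
For one slot and i.i.d.\ values, $\gamma$ is the competition factor of \cite{heymann}, and $T/\gamma$ is the symmetric equilibrium multiplier found there.

Following the usual notion \cite{abm,conitzer,litang}, an \emph{equilibrium} is a vector of multipliers and a tie-breaking rule such that every regular bidder satisfies \eqref{eq:constraint} and at least one of the following conditions:
\begin{itemize}
\item[(E1)] $P_i=B$;
\item[(E2)] $P_i=TV_i$ and $\alpha_i\ge T$;
\item[(E3)] $\gamma\alpha_i\ge T$.
\end{itemize}
Thus a bidder raises his multiplier until a constraint binds. Condition (E3) also lets him stop at any cap of at least $T/\gamma$. The requirement $\alpha_i\ge T$ says that a bidder with budget left does not refuse actions priced below his target. Without it the revenue can be zero \cite{heymann}.

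We reserve the term \emph{Nash equilibrium} for profiles of arbitrary mixed strategies in which each regular bidder maximizes $V_i$ subject to \eqref{eq:constraint}. A multiplier $\alpha_i>T$ with $P_i=TV_i$ is a best reply in this sense. Indeed, VCG is truthful, so any feasible deviation $(V,P)$ satisfies $(\alpha_i-T)V\le\alpha_iV-P\le(\alpha_i-T)V_i$.

\section{Bidding Behavior and Asymmetric Equilibria}

We first bound the revenue of every equilibrium in multipliers. We then turn to general strategies and to first price auctions.

\subsection{Second Price and VCG}

\begin{theorem}[One More Bidder]\label{th:main}
In an exchangeable market with $n$ regular bidders, every equilibrium of the VCG auction satisfies
\[
\Rev\ \ge\ \OPT_{n-1}\ \ge\ \Big(1-\frac1n\Big)\OPT_n .
\]
\end{theorem}

The proof rests on two lemmas, proved in Appendix \ref{app:lemmas}. They hold for all multipliers and all tie-breaking rules, in or out of equilibrium.

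\begin{lemma}[Ordering]\label{lem:order}
Let $i,j$ be regular bidders. If $\alpha_i>\alpha_j$ then $V_i\ge V_j$. If $\alpha_i\ge\alpha_j$ then $U_i\ge U_j$. Moreover $\sum_{i\le n}V_i\le M_n\le nm$.
\end{lemma}

\begin{lemma}[Lowest Multiplier]\label{lem:key}
Let $a=\min_{i\le n}\alpha_i$. For every regular bidder $i$,
\begin{equation}\label{eq:key}
\Rev+(n-1)U_i\ \ge\ aM_{n-1}.
\end{equation}
Moreover $\Rev\ge a\gamma M_n$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
Among the regular bidders with multiplier $a$, let $i$ have the smallest $V_i$. By Lemma \ref{lem:order} he has the smallest value of all regular bidders, so $V_i\le m$. Inequality \eqref{eq:key} reads
\[
\frac{\Rev}{n-1}\ \ge\ P_i+a(m-V_i).
\]
Under (E1) the right side is at least $B$. Under (E2) it is at least $TV_i+T(m-V_i)=Tm$. Under (E3) we have $\Rev\ge a\gamma M_n\ge TM_n$. In all cases $\Rev\ge\OPT_{n-1}$. The second inequality of the theorem follows from $M_n\le nm$.
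\end{proof}

\paragraph{Discussion}
A seller with $n-1$ bidders could learn all their values and pick the best mechanism and the best outcome. Recruiting one more bidder and running VCG with no reserve price is at least as good, even if the bidders settle on the worst equilibrium.

Without outsiders, reserve prices or any other change of mechanism can add at most $\OPT_n-\OPT_{n-1}$ to the revenue. When $B=\infty$ this is a fraction $(1-\gamma)/n$ of the first best. This extends the zero reserve price theorem of \cite{heymann} to all equilibria, at the cost of one bidder.

Only one bidder's equilibrium condition was used. So if targets and budgets differ, the bound still holds with the smallest target and the smallest budget.

Outsiders account for the nonlinear aggressive bids considered in \cite{heymann}. Suppose values are i.i.d., and $k\le n-2$ bidders commit to arbitrary functions of their own values. Once the others have adjusted their multipliers, the seller earns at least $\OPT_{n-k-1}$.

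\subsection{Generalization}

We now consider one slot and drop the restriction to multipliers. Bidders randomize privately. The slot goes to a highest bid, and ties are broken by any rule that does not look at values.

\begin{theorem}[Second Price]\label{th:second}
Suppose there are no outsiders, $B=\infty$, and values are i.i.d.\ with an atomless law whose support is an interval $[0,\bar v]$. Then every Nash equilibrium of the second price auction in which the bids satisfy $b_i\ge Tv_i$ has $\Rev\ge\OPT_{n-1}$.
\end{theorem}

For first price we allow a public context, on which bids may depend. Given the context, the regular bidders' values are i.i.d., and independent of the outsiders' bids. Let $\widetilde M_n$ be the expected maximum of a Poisson number of such values, with mean $n$. The maximum of no values is zero.

\begin{theorem}[First Price]\label{th:first}
In this setting, if values are almost surely positive, every Nash equilibrium of the first price auction satisfies
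\[
\Rev\ \ge\ \min(T\widetilde M_n,nB)\ \ge\ \frac{2n}{2n+1}\,\OPT_n .
\]
\end{theorem}

The proofs are in Appendices \ref{app:second} and \ref{app:first}. In the second one, a bidder whose value has quantile $q$ deviates so as to win with probability $e^{-n(1-q)}$. However asymmetric the other bids are, this costs him at most one $n$th of the seller's revenue, up to an arbitrarily small error.

\paragraph{Example}
With two i.i.d.\ bidders, first price guarantees $4/5$ of the first best, and second price guarantees $1/2$. With values uniform on $[0,1]$ and no budget, $M_k=k/(k+1)$, so second price loses at most a fraction $1/n^2$.

\section{Properties of the Equilibria}

The extra bidder in Theorem \ref{th:main} is needed, even in the simplest markets.

\begin{theorem}[Tightness]\label{th:tight}
Let $n\ge2$ and $\varepsilon>0$. There is a market with one slot, no outsiders, no budget, and i.i.d.\ positive values with a density, in which the second price auction has an equilibrium with
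\[
\Rev\le(1+\varepsilon)\OPT_{n-1},\quad
\Rev\le\Big(1-\frac1n+\varepsilon\Big)\OPT_n .
\]
It is also a Nash equilibrium, and all CPA constraints bind.
\end{theorem}

In the construction (Appendix \ref{app:tight}), one bidder bids so high that his low values compete with the rare high values of the others. They are left with almost no CPA slack with which to respond.

The price of anarchy is usually defined through the liquid welfare $\sum_i\min(TV_i,B)$. Without outsiders, this quantity lies between $\Rev$ and $\OPT_n$, and it equals $\Rev$ when the constraints bind. Since $1-1/n<2n/(2n+1)$, Theorems \ref{th:main}, \ref{th:first} and \ref{th:tight} give the following.

\begin{corollary}[Worst Equilibria]
Over exchangeable markets with $n$ regular bidders and no outsiders, the price of anarchy of VCG is exactly $n/(n-1)$. For every $n\ge2$ there is an i.i.d.\ market in which the second price auction has a Nash equilibrium, with multipliers at least $T$, that earns strictly less than every Nash equilibrium of the first price auction.
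\end{corollary}

Neither structural assumption of Theorem \ref{th:main} can simply be removed. In the next two remarks, $T=1$ and $B=\infty$.

\begin{remark}
Without the polymatroid assumption, the ratio $\OPT_{n-1}/\Rev$ is unbounded.
\end{remark}
\begin{proof}
Let the seller serve any set of bidders. Each one served gets value $1$ if the set has at most two members, and $1/2$ otherwise. With multipliers $(n,n,1,\dots,1)$, VCG serves the first two bidders and charges each of them $1$. Everyone satisfies (E2). The revenue is $2$, while $\OPT_{n-1}\ge(n-1)/2$.
\end{proof}

\begin{remark}
With two kinds of bidders, no fixed number of copies of each kind guarantees the first best of the original pair.
\end{remark}
\begin{proof}
Take $k$ bidders of each kind and $k+1$ equally likely queries, and count totals over the queries. Each bidder of the first kind is alone on one query, worth $1$ to him. The last query is worth $1$ to the first kind and $k+1$ to the second. Give the two kinds the multipliers $k+1$ and $1$, and split the last query equally among the first kind. Everyone satisfies (E2), and the revenue is $k+1$. One bidder of each kind already has a first best of $k+2$.
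\end{proof}

\section{Dynamic Market Problem}

In practice a controller adjusts each multiplier from realized actions and payments, and nothing forces the market to reach an equilibrium. In this section $B=\infty$ and $\gamma>0$.

\subsection{Deterministic Intuition}

We begin with an informal argument. Call a bidder's \emph{margin} $T$ times his number of actions, minus his spending. If everyone uses the same increasing function of the margin as a multiplier, the lowest margin belongs to the lowest bidder. As long as multipliers are at least $T$, the proof of Theorem \ref{th:main} gives, for that bidder,
\[
\Rev+(n-1)(TV_i-P_i)\ \ge\ \OPT_{n-1}.
\]
So whenever the revenue is below the benchmark, the lowest margin rises. It cannot rise for long, because the revenue is above the benchmark once all multipliers reach $T/\gamma$.

Noise works against this argument, since it pushes the minimum of several margins down. We control this effect by smoothing the minimum.

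\subsection{Stochastic Formulation}

There are $N$ successive VCG auctions, with ties broken by a uniformly random order of the ads. Conditionally on the past, each query is exchangeable and has the same $M_{n-1}$ and $M_n$. Subject to this, the outsiders may adapt to the past in any way.

No regular bidder can get more than one expected action from a query. His realized actions in a round form a random variable in $[0,1]$, whose conditional mean is the value allocated to him. His margin $X_i(t)$ starts at $0$, and he bids with
\[
\alpha_i(t)=g_t\big(X_i(t-1)\big).
\]
The controller $g_t$ is common to the regular bidders. It may depend on the past.

\begin{theorem}[No Convergence Needed]\label{th:dynamic}
Suppose every $g_t:\R\to[T,A]$ is nondecreasing and $\eta$-Lipschitz, and $g_t(K)\ge T/\gamma$ for a constant $K\ge0$. Then the expected revenue per auction is at least
\[
\OPT_{n-1}-(n-1)\Big(\frac KN+A\sqrt{2\big(\eta+\tfrac1N\big)\log(n+1)}\Big).
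\]
\end{theorem}

The proof is in Appendix \ref{app:dynamic}.

\paragraph{Example}
Take $A\ge T/\gamma$ and $K=N^{2/3}$. Let $g$ equal $T$ below $0$, equal $A$ above $K$, and be linear in between. For fixed $n$, $A$ and $T$, the error is $O(N^{-1/3})$.

This controller also meets the CPA target asymptotically. Write $x_-=\max(-x,0)$, so that $(x+z)_-^2\le x_-^2-2x_-z+z^2$. A bidder with a negative margin uses the multiplier $T$, so his expected increment is nonnegative. Increments are at most $A$ in absolute value. Hence $\E X_i(N)_-^2\le NA^2$, and the expected overspending is at most $A\sqrt N$.

\section{Conclusion}

In an exchangeable market with a common target and budget, aggressive equilibria cost the seller at most one bidder. The bound is tight, it holds with correlated values and many slots, and without budgets it holds for a common controller that need not converge.

We do not know whether Theorem \ref{th:first} is tight. For i.i.d.\ profit maximizers, the first price auction has no asymmetric equilibrium \cite{ch}. If the same is true under CPA constraints, it always attains the first best. Two other cases remain open: controllers that differ across bidders, and slots whose value to an ad is not a product of an ad term and a slot term.

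\begin{thebibliography}{99}
\bibitem{abm} G. Aggarwal, A. Badanidiyuru, A. Mehta. Autobidding with constraints. WINE, 2019.
\bibitem{chaos} I. Anagnostides, I. Gemp, G. Piliouras, K. Spendlove. Chaos in autobidding auctions. arXiv:2602.09118, 2026.
\bibitem{am} L. Ausubel, P. Milgrom. Ascending auctions with package bidding. Frontiers of Theoretical Economics, 2002.
\bibitem{landscape} S. Balseiro, Y. Deng, J. Mao, V. Mirrokni, S. Zuo. The landscape of auto-bidding auctions: value versus utility maximization. EC, 2021.
\bibitem{bh} A. Blume, P. Heidhues. All equilibria of the Vickrey auction. Journal of Economic Theory, 2004.
\bibitem{bk} J. Bulow, P. Klemperer. Auctions versus negotiations. American Economic Review, 1996.
\bibitem{cbl} N. Cesa-Bianchi, G. Lugosi. Prediction, Learning, and Games. Cambridge University Press, 2006.
\bibitem{ch} S. Chawla, J. Hartline. Auctions with unique equilibria. EC, 2013.
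\bibitem{conitzer} V. Conitzer, C. Kroer, E. Sodomka, N. Stier-Moses. Multiplicative pacing equilibria in auction markets. Operations Research, 2022.
\bibitem{deng} Y. Deng, J. Mao, V. Mirrokni, S. Zuo. Towards efficient auctions in an auto-bidding world. WWW, 2021.
\bibitem{drs} S. Dughmi, T. Roughgarden, M. Sundararajan. Revenue submodularity. Theory of Computing, 2012.
\bibitem{eden} A. Eden, M. Feldman, O. Friedler, I. Talgam-Cohen, S. M. Weinberg. The competition complexity of auctions: a Bulow--Klemperer result for multi-dimensional bidders. EC, 2017.
\bibitem{edmonds} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In Combinatorial Structures and Their Applications, 1970.
\bibitem{hht} J. Hartline, D. Hoy, S. Taggart. Price of anarchy for auction revenue. EC, 2014.
\bibitem{heymann} B. Heymann. Cost per action constrained auctions. arXiv:1809.08837, 2018.
\bibitem{litang} J. Li, P. Tang. Vulnerabilities of single-round incentive compatibility in auto-bidding: theory and evidence from ROI-constrained online advertising markets. arXiv:2210.06107, 2022.
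\bibitem{lmp} C. Liaw, A. Mehta, A. Perlroth. Efficiency of non-truthful auctions in auto-bidding: the power of randomization. WWW, 2023.
\bibitem{lucier} B. Lucier, S. Pattathil, A. Slivkins, M. Zhang. Autobidders with budget and ROI constraints: efficiency, regret, and pacing dynamics. COLT, 2024.
\bibitem{complex} R. Paes Leme, G. Piliouras, J. Schneider, K. Spendlove, S. Zuo. Complex dynamics in autobidding systems. EC, 2024.
\bibitem{st} V. Syrgkanis, \'E. Tardos. Composable and efficient mechanisms. STOC, 2013.
\end{thebibliography}

\appendix

\section{Proof of Lemmas \ref{lem:order} and \ref{lem:key}}\label{app:lemmas}

The function $\Phi$ is nondecreasing, homogeneous of degree one, and symmetric in the regular coordinates. By the optimality of the greedy algorithm on polymatroids \cite{edmonds},
\[
\Phi(\alpha)=\E\int_0^\infty r\big(\{e:\alpha_{o(e)}v_e>t\}\big)\dd t .
\]
Taking the coordinatewise maximum or minimum of two vectors takes the union or intersection of the sets in this formula. Hence $\Phi$ is submodular: the loss from lowering one coordinate is larger when the other coordinates are lower. (The role of submodularity in VCG revenue is classical \cite{am}.) For $\beta\le\alpha$, lowering the coordinates one at a time gives
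\begin{equation}\label{eq:sub}
\sum_j\big[\Phi(\alpha)-\Phi(\alpha^{j\to\beta_j})\big]\ \le\ \Phi(\alpha)-\Phi(\beta).
\end{equation}

\paragraph{Lemma \ref{lem:order}}
The chosen allocation stays feasible when the multipliers change. So $\Phi(\beta)\ge\sum_j\beta_jV_j$ for every $\beta$, with equality at $\alpha$. Let $\beta$ be $\alpha$ with coordinates $i$ and $j$ exchanged. Then $\Phi(\beta)=\Phi(\alpha)$, which yields $(\alpha_i-\alpha_j)(V_i-V_j)\ge0$.

If $\alpha_i\ge\alpha_j$, symmetry and monotonicity give $\Phi(\alpha^{i\to0})\le\Phi(\alpha^{j\to0})$, that is, $U_i\ge U_j$.

The bound $\sum_{i\le n}V_i\le M_n$ holds by definition. Finally, take an allocation attaining $M_n$ and remove the bidder with the smallest expected value. This shows $M_{n-1}\ge(1-1/n)M_n$, that is, $M_n\le nm$. \qed

\paragraph{Lemma \ref{lem:key}}
Say $\alpha_n=a$, and let $\alpha'=\alpha^{n\to0}$. Removing a regular bidder $i<n$ is, up to names, the same as removing bidder $n$ and lowering $\alpha_i$ to $a$. Therefore
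\[
U_i=U_n+\Phi(\alpha')-\Phi\big((\alpha')^{i\to a}\big),\qquad i<n.
\]
For an outsider $j$, submodularity gives
\[
U_j\le\Phi(\alpha')-\Phi\big((\alpha')^{j\to0}\big).
\]
Let $\beta$ equal $a$ on bidders $1,\dots,n-1$ and $0$ elsewhere. Then $\beta\le\alpha'$ and $\Phi(\beta)=aM_{n-1}$. Summing over all bidders and applying \eqref{eq:sub} at $\alpha'$,
\[
\sum_jU_j\ \le\ nU_n+\Phi(\alpha')-aM_{n-1}.
\]
Since $\Phi(\alpha)=\Phi(\alpha')+U_n$, equation \eqref{eq:vcg} gives
\[
\Rev\ \ge\ aM_{n-1}-(n-1)U_n .
\]
Now \eqref{eq:key} follows from $U_i\ge U_n$. By submodularity again,
\[
U_n\le\Phi(\beta^{n\to a})-\Phi(\beta)=a(M_n-M_{n-1}),
\]
and substituting this bound gives $\Rev\ge a\gamma M_n$. \qed

\section{Proof of Theorem \ref{th:second}}\label{app:second}

Normalize $T=1$, and let $b^{-i}$ be the highest bid of the bidders other than $i$. If one bidder wins almost surely, he pays at least the highest of the other values, and we are done. So assume $V_i<\E v_i$ for every $i$.

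\paragraph{Multipliers}
The pairs $(V,V-P)$ that bidder $i$ can attain with finite payment form a convex set. This set does not meet $(V_i,\infty)\times(0,\infty)$. So there are $\mu,\lambda\ge0$, not both zero, such that
\[
\mu V+\lambda(V-P)\le\mu V_i
\]
for all attainable pairs. Large constant bids bring $V$ close to $\E v_i$, so $\lambda>0$. The equilibrium pair is attainable and has $V_i\ge P_i$, so $P_i=V_i$.

Thus the bidder maximizes $\alpha_iV-P$, where $\alpha_i=1+\mu/\lambda\ge1$. The bid $\alpha_iv_i$ attains $\E(\alpha_iv_i-b^{-i})^+$. Therefore, almost surely:
\begin{itemize}
\item[$(*)$] bidder $i$ wins if $\alpha_iv_i>b^{-i}$, and loses if $\alpha_iv_i<b^{-i}$.
\end{itemize}
If $n=2$, then $\Rev=P_1+V_2\ge\E v_2=M_1$, because bidder 1 pays at least $v_2$ when he wins. From now on $n\ge3$. Say $\alpha_n=a$ is the smallest multiplier.

\paragraph{Every bidder bids below any $t>0$ with positive probability}
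Suppose instead that $b_k\ge t$ almost surely, and fix $j\ne k$. With positive probability, $\alpha_iv_i<t$ for all $i\ne k$, and $\alpha_kv_k<v_j\le b_j$. On this event everyone loses by $(*)$, which is impossible.

\paragraph{All bids satisfy $b_j\ge av_j$}
This step is in the spirit of \cite{bh}. If the claim fails for $j$, there are $0<t<t'$ such that the event $E_j=\{b_j<t,\ av_j>t'\}$ has positive probability. Then $t'<a\bar v$. So for each $k\ne j$, the event $E_k=\{t<\alpha_kv_k<t'\}$ also has positive probability.

Suppose $E_k\cap\{b_k<t'\}$ has positive probability. By independence, it occurs with positive probability together with $E_j$ and with all remaining bids below $t$. Then both $j$ and $k$ win by $(*)$, which is impossible. Hence $b_k\ge t'$ almost surely on $E_k$.

Now take distinct $k,l\ne j$. With positive probability, $E_k$ and $E_l$ occur and all remaining bids are below $t$. Then one of $k,l$ wins at a price of at least $t'$, contradicting $(*)$.

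\paragraph{Revenue}
Fix $t>0$. Let $p=\Pr(av_1>t)$ and $p_j=\Pr(b_j>t)\ge p$. Put
\[
Q(t)=\Pr(\text{at least two bids exceed }t)+(n-1)p\prod_{j<n}(1-p_j).
\]
Replacing $p_n$ by $p$ can only decrease $Q(t)$, so we do this. Let $y=(p_1,\dots,p_{n-1})$ and $f(y)=1-\prod_j(1-y_j)$, a submodular function.

The indicator that at least two bids exceed $t$ equals
\[
\sum_i\mathbf 1\{b^{-i}>t\}-(n-1)\mathbf 1\{\max_ib_i>t\}.
\]
Taking expectations and applying \eqref{eq:sub} to $f$,
\[
Q(t)\ge f(y)-\sum_{i<n}\big[f(y)-f(y^{i\to p})\big]\ge1-(1-p)^{n-1}.
\]
Integrating in $t$ gives
\[
\Rev+(n-1)\E(av_n-b^{-n})^+\ \ge\ aM_{n-1}.
\]
The expectation equals $aV_n-P_n=(a-1)V_n$. By $(*)$ and the previous step, bidder $n$ wins only when his value is the highest, so $V_n\le M_n/n\le m$. Hence
\[
\Rev\ge aM_{n-1}-(a-1)M_{n-1}=M_{n-1}. \qquad\square
\]

\section{Proof of Theorem \ref{th:first}}\label{app:first}

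Bounding the cost of a deviation by the revenue is the approach of \cite{st,hht}. Here the deviation is matched to the quantile of the bidder's value, so that it is affordable for each bidder separately.

Suppose $\Rev<\min(T\widetilde M_n,nB)$, and fix a regular bidder $i$. Given the context, let $v(\cdot)$ be the quantile function of his value, and $\ell(\cdot)$ that of the highest other bid. The highest bid is paid, so
\[
\E\int_0^1\ell(x)\dd x\le\Rev .
\]
Randomizing at atoms, the bidder can write his value as $v(q)$, with $q$ uniform on $(0,1)$ and independent of the other bids given the context.

Let $x(q)=e^{-n(1-q)}$ and $\varepsilon>0$. The bid $\ell(x(q))+\varepsilon$ wins with some probability $w\ge x(q)$. Let him place it with probability $x(q)/w$, and otherwise bid zero. Since $x'=nx$, his expected payment is at most
\[
\E\int_0^1\ell(x(q))\,x(q)\dd q+\varepsilon\ \le\ \frac{\Rev}n+\varepsilon .
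\]
The highest of a Poisson number of quantiles has density $nx(q)$ on $(0,1)$. So his expected value is at least
\[
\E\int_0^1v(q)x(q)\dd q=\frac{\widetilde M_n}n .
\]
For small $\varepsilon$ the deviation satisfies \eqref{eq:constraint}. Hence $V_i\ge\widetilde M_n/n>0$ for every regular $i$.

In particular no regular bidder wins almost surely, so $V_i<\E v_i$. If \eqref{eq:constraint} were slack, bidder $i$ could gain by switching to a large constant bid with a small probability. Thus
\[
P_i=\min(TV_i,B)\ge\min(T\widetilde M_n/n,B).
\]
Summing over $i$ contradicts our assumption, and proves the first inequality.

For the second, let $h(d)=e^{nd}\big(1+2n(1-d)^n\big)$ on $[0,1]$. Then
\[
h'(d)=ne^{nd}\big(1-2nd(1-d)^{n-1}\big)\ge0,
\]
because $nd(1-d)^{n-1}\le(1-1/n)^{n-1}\le1/2$. So $h(d)\ge2n+1$, which rearranges to
\[
1-e^{-nd}\ \ge\ \frac{2n}{2n+1}\big(1-(1-d)^n\big).
\]
Take $d=\Pr(v_i>t\mid\text{context})$, integrate in $t$, and average over contexts. We get $\widetilde M_n\ge\frac{2n}{2n+1}M_n$. \qed

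\section{Proof of Theorem \ref{th:tight}}\label{app:tight}

Normalize $T=1$. Let $w$ equal $1$ with probability $p$ and $\delta=p^2$ otherwise. A value is $\xi w$, where $\xi$ is uniform on $[1,1+\theta]$ and independent of $w$. As $\theta\to0$,
\[
M_k\to\delta+(1-\delta)\big(1-(1-p)^k\big).
\]
So $M_{n-1}/M_n$ is arbitrarily close to $1-1/n$ when $p$ and $\theta$ are small. Fix such a $p$. It remains to find, for small $\theta$, an equilibrium in which $\Rev/M_{n-1}$ exceeds $1$ by as little as we like.

Consider the multipliers $(\rho,1,\dots,1)$, and let $\bar\rho=(1+\theta)/\delta$. The price never exceeds $\max_{j\ge2}v_j$, so the revenue is at most $M_{n-1}$.

If $n=2$, take $\rho>\bar\rho$. Bidder 1 always wins and pays $\E v_2=V_1$ on average. Bidder 2 could win only at prices above his value. Both are playing best replies, and both satisfy (E2).

Let $n\ge3$. Write $c(\rho)=P_1/V_1$, and $\hat c(\rho)=P_j/V_j$ for $j\ge2$. Ties have probability zero, so both functions are continuous on $[1,\bar\rho)$. A winner $j\ge2$ pays at least $\rho\delta$ and less than his value. Therefore
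\begin{equation}\label{eq:chat}
\frac{\rho\delta}{1+\theta}\le\hat c(\rho)<1 .
\end{equation}
Fix $\rho_0\in(1,1/\delta)$, and put $u=(1-p)^{n-1}$. At $\rho_0$ and for small $\theta$, bidder 1 loses exactly when his $w$ is $\delta$ and another bidder's is $1$. Thus, as $\theta\to0$,
\[
c(\rho_0)\to c_0=\frac{p(1-u)+u\delta}{p+(1-p)u\delta}<1 .
\]
The limit does not depend on $\rho_0$. Choose $\rho_0$ with $\rho_0\delta>c_0$ and $\rho_0\delta$ close to $1$, and then $\theta$ small. By \eqref{eq:chat}, $c(\rho_0)<\hat c(\rho_0)$.

As $\rho\uparrow\bar\rho$, bidder 1 wins with probability tending to one, so $c(\rho)\to M_{n-1}/M_1>1$. Hence some $\rho\in(\rho_0,\bar\rho)$ has $c(\rho)=\hat c(\rho)$. Call this common value $c$. By \eqref{eq:chat}, $\rho_0\delta/(1+\theta)\le c<1$.

Divide all multipliers by $c$. The allocation is unchanged, all multipliers exceed $1$, and all CPA constraints bind. This is an equilibrium and a Nash equilibrium. Its revenue is at most $M_{n-1}/c$, and $c$ is as close to $1$ as we wish. \qed

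\section{Proof of Theorem \ref{th:dynamic}}\label{app:dynamic}

We use the exponential weights potential \cite{cbl}. Add a constant margin $X_0=K$. For $\beta>0$ and $0\le i\le n$, set
\[
\Psi=-\frac1\beta\log\sum_{j=0}^ne^{-\beta X_j},\qquad
\pi_i=e^{-\beta(X_i-\Psi)} .
\]
The weights $\pi_i$ sum to one. Let $L=\log(n+1)$ and $\underline X=\min_{0\le i\le n}X_i$. We have $\Psi\le\underline X$, and the entropy of $\pi$ is at most $L$. Thus
\begin{equation}\label{eq:entropy}
\sum_{i=0}^n\pi_i(X_i-\underline X)\le L/\beta .
\end{equation}

Fix a round and condition on the past, so that both lemmas apply. Write $R=\Rev/(n-1)$, and let $D_i=TV_i-P_i$ be the expected increment of $X_i$, with $D_0=0$.

For $1\le i\le n$, inequality \eqref{eq:key} gives
\begin{align*}
R+D_i&\ge am-(\alpha_i-T)V_i\\
&=Tm+(a-T)(m-V_i)-(\alpha_i-a)V_i\\
&\ge Tm+(a-T)(m-V_i)-\eta(X_i-\underline X).
\end{align*}
The last step uses $V_i\le1$ and the assumptions on $g_t$.

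For $i=0$, put $\alpha_0=g_t(K)\ge T/\gamma$. Lemma \ref{lem:key} gives $R\ge Tm\,a/\alpha_0$. Since $m\le1$ and $\alpha_0\ge T$,
\[
R+D_0\ \ge\ Tm-(\alpha_0-a)^+\ \ge\ Tm-\eta(X_0-\underline X).
\]

If two regular bidders have $\pi_i>\pi_j$, then $\alpha_i\le\alpha_j$, and so $V_i\le V_j$. For unequal multipliers this is Lemma \ref{lem:order}. For equal ones it follows from exchangeability and uniform tie-breaking. Chebyshev's sum inequality and $\sum_{i\le n}V_i\le nm$ now give
\[
\sum_{i=1}^n\pi_i(m-V_i)\ge0 .
\]
Average the $n+1$ bounds on $R+D_i$ with the weights $\pi$. Using $a\ge T$ and \eqref{eq:entropy},
\begin{equation}\label{eq:drift}
R+\sum_{i=0}^n\pi_iD_i\ \ge\ Tm-\frac{\eta L}\beta .
\end{equation}

The realized increments $Z_i$ of the margins lie in $[-A,T]$, an interval of length at most $2A$. By Hoeffding's lemma, the increment of $\Psi$ is
\[
-\frac1\beta\log\sum_i\pi_ie^{-\beta Z_i}\ \ge\ \sum_i\pi_iZ_i-\frac{\beta A^2}2 .
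\]
Take expectations, use \eqref{eq:drift}, and sum over the rounds. The potential starts at or above $-L/\beta$ and never exceeds $K$. Hence the expected time average of $R$ is at least
\[
Tm-\frac KN-\Big(\eta+\frac1N\Big)\frac L\beta-\frac{\beta A^2}2 .
\]
Choose $\beta=\sqrt{2(\eta+1/N)L}\,/A$ and multiply by $n-1$. \qed

\end{document}
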